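# Counterweight: The State–Speed Frontier of Optimizers on Noisy Quadratics with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers such as GaLore and Ori give up training speed to save optimizer state. We determine the best possible trade on noisy convex quadratics with decoupled weight decay. The result covers all optimizers, linear or not, that keep $S$ bits between steps, have a free random seed, and update the weights without reading them.

Let $\kappa$ be the condition number, $d$ the normalized Hessian trace, and $B\le\sqrt\kappa$ the normalized batch size. The gradient noise has covariance dominated by a multiple of a fixed matrix, and it includes an inverse-polylogarithmic relative error. The optimal number of steps to reach a constant fraction of the initial distance bound is
$$\frac{\kappa}{\min\{B,\ \sqrt{B+S/d}\}},$$
up to polylogarithmic factors and, when $S<Bd$, a factor $B^{\eta}$ for any fixed $\eta>0$. The upper bounds hold in every dimension. The lower bound is information-theoretic and needs $d\ge\kappa^9$ and at least $B^2d$ parameters.

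In this regime the required state does not depend on the number of parameters. For $S\ge Bd$ the frontier is attained by Counterweight, a new optimizer that tracks no subspace.

## 1 Introduction

Adam stores two numbers per weight, and a large literature tries to store fewer. Gradient-subspace methods, beginning with GaLore [1], keep moments only inside a rank-$r$ subspace. Ori, due to Luo et al. [2], follows that subspace by streaming PCA. Its authors compare optimizers by plotting loss against optimizer-state memory, and they improve the frontier of that plot. At very low rank their pre-training experiments still show a gap to full-rank Adam. A variant with a full-size error buffer largely closes it.

A regret bound for the subspace tracker cannot say how far this frontier can be pushed, because it concerns one part of one design. We ask about all designs:

*How fast can an optimizer with $S$ bits of state be?*

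We answer this for noisy quadratics with weight decay, in the model of Section 3.1. There constant-step SGD takes order $\kappa$ steps however large the batch is, and state can turn a larger batch into fewer steps. Under the assumptions of Corollary 4, and up to the factors stated there, the best speedup has three regimes.

| State $S$ | Best speedup | Attained by |
|---|---|---|
| $S\le Bd$ | $\sqrt B$ | a stateless step-size schedule |
| $Bd\le S\le B^2d$ | $\sqrt{S/d}$ | Counterweight |
| $S\ge B^2d$ | $B$, as with unlimited state | Counterweight |

**The contributions are the following:**

- Counterweight attains speedup $\min\{B,\sqrt{S/d}\}$ up to logarithms, for any number of parameters (Theorem 1).
- A stateless schedule attains speedup of order $B^{1/2-\eta}$ (Theorem 2).
- In high dimension no optimizer beats the table by more than logarithmic factors (Theorem 3).
- Optimizers whose update is a function of their state, such as GaLore and Ori, lose a factor of order $N/S$ on $N$ parameters, however well they track (Proposition 5).

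## 2 Background and Related Work

**The Landscape: Optimizers with Little State.** GaLore [1], OSD [3] and Ori [2] confine the update to the stored subspace. LDAdam [4] adds a full-size error buffer. FRUGAL [5] and Yang et al. [6] add a stateless step in the orthogonal complement, which is the closest design to ours. Convergence rates governed by the Hessian trace are known for randomly sketched gradients [7, 8]. Online PCA itself now has nearly optimal regret in linear memory against oblivious sequences [9].

With unrestricted state, acceleration gives a linear speedup in the batch size [10, 11]. Without momentum, fractal Chebyshev and silver schedules accelerate gradient descent [12, 13, 14], and Theorem 2 builds on the fractal ordering. Recent noisy versions choose the batch size along with the schedule [15]. In our model, accumulating such a batch would take a full-size buffer.

**The Mechanism: Memory Lower Bounds.** Memory lower bounds for convex optimization [16, 17] count the iterate as memory, so they say nothing about state smaller than the weights. Other recent bounds concern compressed gradient messages [18], the approximation of an adaptive update [19], or fixed low-rank preconditioners [20]. We know of no published matching bounds on speed as a function of state for arbitrary optimizers.

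Our proofs borrow several ideas. Querying gradients at averaged iterates is standard [21], and multiscale momentum with a sector-shaped frequency response appears in Yarotsky [22]. The lower bound uses a reduction to Krylov methods in the spirit of [23], the entropy bound on Gaussian scores from distributed estimation [24], and an increment argument like that of the regularity lemma [25].

## 3 Counterweight Optimizer

### 3.1 Formalizing Optimizer State

**Instances.** Put $\mu=1/\kappa$ and $\ell=\log\kappa$. The objective on $\mathbb R^N$ is
$$f(x)+\tfrac\mu2\|x\|^2,\qquad f(x)=\tfrac12x^\top Hx-\langle b,x\rangle,\qquad 0\preceq H\preceq I,\quad \operatorname{Tr}H\le d,$$
where $d\ge1$. Its minimizer satisfies $\|x^*\|\le1$. Write $e=x-x^*$.

At $x$ the oracle returns $g=\nabla f(x)+\xi$ with fresh mean-zero noise. For some fixed unknown $\Sigma\succeq0$ with $\operatorname{Tr}\Sigma\le1$,
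$$\mathbb E\,\xi\xi^\top\preceq v(x)\,\Sigma,\qquad v(x)=\frac{\mu+e^\top He}{B}+\rho\,\|He\|^2. \tag{1}$$
The first term models minibatch noise proportional to the loss, with $B$ proportional to the batch size. The second models a small relative error, such as stochastic rounding. As in AdamW, the regularizer is left to the optimizer.

**Optimizers.** An optimizer starts at $x_0=0$ and keeps a state $\mathsf s_t\in\{0,1\}^S$. It computes $(\alpha_t,\Delta_t,\mathsf s_{t+1})$ as an arbitrary measurable function of $(t,g_t,\mathsf s_t)$ and a read-only random seed. The weights become
$$x_{t+1}=\alpha_tx_t+\Delta_t,\qquad\alpha_t\in[0,1].$$

Weights and gradients are exact, and computation within a step is free. Moments, projectors, error buffers and accumulated gradients all count as state. The weights cannot be read, since otherwise any state could be hidden in their low-order digits.

Let $T^*(S)$ be the least $T$ for which some optimizer achieves $\|x_T-x^*\|\le1/4$ with probability at least $0.9$ on every instance.

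### 3.2 Large Steps with a Sketched Counterweight

The intuition is as follows. In flat directions a large step $h\le B$ is safe, and the weights average the noise by themselves. In stiff directions that step is unstable. The usual remedy is to run large-step SGD on an iterate $z$ and query gradients at a moving average $y$ of $z$, which takes a second copy of the weights.

Counterweight instead holds
$$x=z-\Omega^\top\Omega\,(z-y)$$
in the weights, for a random sketch $\Omega$. The point $x$ may be far from $y$, but a Hessian of small trace hardly sees the difference. Only sketches have to be stored. The average $y$ mixes all dyadic time scales, which prevents the sketching error from exciting a resonance.

**Algorithm 1: Counterweight**

```
Parameters: horizon k (a power of two), step h, sketch size n, α = 1 − hμ,
            τ_j = 2^j/k and a_j ∝ 2^(−j) with Σ a_j = 1, for 0 ≤ j ≤ log₂k
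Seed:       Ω ∈ R^(n×N) with i.i.d. N(0,1/n) entries;
            t* ∈ {0,…,T−1} with P(t* = t) ∝ (1 + hμ/2)^(2t)
State:      p, q_j ∈ R^n, initially 0;   q denotes Σ a_j q_j

for t = 0, …, t*−1:
    u    ← −h(μp + Ω g_t)
    p⁺   ← round(p + u)
    q_j⁺ ← round((q_j + u)/(1 + τ_j))     for every j
    x    ← αx − h g_t + Ωᵀ(αq − q⁺)       # full gradient plus counterweight
    (p, q_j) ← (p⁺, q_j⁺)
x ← x + Ωᵀq, then stop                    # remove the counterweight
```

### 3.3 A Schedule for Zero State

Let $u_t$ be the van der Corput sequence: if $t=\sum_i\epsilon_i2^i$ in binary, then $u_t=\sum_i\epsilon_i2^{-i-1}$. Fix $\beta\in(1,2)$, a small constant $c_0=c_0(\beta)$, and a power of two $k$. The stateless method repeats the cycle
$$x\leftarrow(1-h_t\mu)x-h_tg,\qquad h_t=c_0u_t^{-\beta},\qquad t=1,\dots,k-1. \tag{2}$$

## 4 State–Speed Analysis

Throughout, $\kappa\ge\kappa_0$, $1\le B\le\sqrt\kappa$ and $0<\rho\le1$. The constants $\kappa_0,c,C$ and $C_0\ge3$ are absolute. The proofs are in Appendix A.

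**Theorem 1 (Counterweight).** If $\rho\le\ell^{-C_0}$, then for all $N,d,S$,
$$T^*(S)\le\frac{\ell^{C}\kappa}{\min\{B,\sqrt{1+S/d}\}}.$$

**Theorem 2 (Zero state).** If $\rho\le\ell^{-3}$ and $\eta\in(0,1/2)$, then $T^*(0)\le C_\eta\,\kappa/B^{1/2-\eta}$ for all $N,d$.

**Theorem 3 (Lower bound).** If $d\ge\kappa^9$ and $N\ge B^2d$, then for all $S$,
$$T^*(S)\ge\frac{c\,\kappa}{\min\{B,\ \ell^2\sqrt{(B+S/d)/\rho}\}}.$$
This holds even if the optimizer also receives, at each step, a hint of at most $\kappa$ bits computed arbitrarily from the instance and the history.

Hints cover finite-precision loss values and weight norms. Combining the three theorems gives the frontier.

**Corollary 4.** Let $\rho=\ell^{-C_0}$, $d\ge\kappa^9$ and $N\ge B^2d$. For $S\ge Bd$, $T^*(S)$ is within a factor $\ell^{O(1)}$ of
$$\kappa\big/\min\{B,\sqrt{B+S/d}\}.$$
For $S<Bd$ it is within a factor $C_\eta B^\eta\ell^{O(1)}$ of this value, for every $\eta>0$.

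In GaLore and Ori the update is computed from the stored projector and moments. The standard distributed-estimation argument [24] shows what this costs.

**Proposition 5.** Let $N$ exceed an absolute constant and let $S\ge1$. Suppose $(\alpha_t,\Delta_t)$ is determined by $t$, the seed and $\mathsf s_{t+1}$, with no hints. Then the optimizer needs at least $c(\kappa/B)(N/S)$ steps.

On an $m\times m$ layer at fixed precision, rank $r$ means $S=\Theta(rm)$. Such methods therefore need order $(m/r)\,\kappa/B$ steps in the worst case, whatever the tracker. By Theorem 1, the same amount of state suffices for $\ell^{C}\kappa/B$ steps once $S\ge B^2d$.

## 5 Conclusion

On overparameterized noisy quadratics, the value of optimizer state is set by the batch size and the Hessian trace. Up to the factors in Corollary 4, state starts to help at $Bd$ bits and stops helping at $B^2d$ bits. One optimal design lets the weights accumulate the full gradient and spends the state on keeping the stiff directions stable. Appendix B lists the limits of these conclusions.

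## Appendix A: Proofs

The symbol $\lesssim$ hides a constant. The symbol $\lessapprox$ hides a fixed power of $\ell$ that does not depend on $C_0$. We use three standard facts.

- **(F1)** The empirical covariance of $n$ samples from $\mathcal N(0,M)$ has expected operator-norm error $\lesssim\sqrt{\|M\|\operatorname{Tr}M/n}+\operatorname{Tr}M/n$ [26].
- **(F2)** For $m\le n$, the singular values of a standard Gaussian $n\times m$ matrix lie within $\sqrt m+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [27].
- **(F3)** A law $\nu$ with mean $m$ satisfies $\|m\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$.

### A.1 Proof of Theorem 1

Let $k$ be the largest power of two with $1\le k\le\ell^{-C_0}\min\{B,\sqrt{S/d}\}$. If there is none, use constant-step SGD, which takes $O(\kappa)$ steps (see the end of A.2). Otherwise, for a small absolute $c_1$, set
$$h=c_1k/\ell^3,\qquad n=\lceil dk^2\ell^{C_0}\rceil,\qquad T=\lceil C_0\ell/(h\mu)\rceil,\qquad r=1+h\mu/2.$$
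Note that $h\mu\le1/k$. Round to the grid $(\varepsilon/\sqrt n)\mathbb Z^n$, where $\varepsilon=r^{-T}T^{-3}=\kappa^{-O(1)}$. For now the registers are unbounded.

Define
$$\Phi(\zeta)=\sum_j\frac{a_j\tau_j}{\tau_j+1-\zeta},\qquad \Psi(\zeta)=\frac{h\zeta}{1-\alpha\zeta},\qquad G=\Phi\Psi,\qquad\Gamma=(1-\Phi)\Psi,$$
and put $\omega=|1-\zeta|+1/k$.

**Lemma 6 (No resonance).** For $|\zeta|\le r$ and $\lambda\in[0,1]$,
$$|\Phi|\le2,\qquad|1-\Phi|\lesssim\frac{|1-\zeta|}{\omega},\qquad|\Gamma|\lesssim\frac k\omega,$$
$$|1+\lambda G|\gtrsim\frac{1+\lambda|G|}{\ell},\qquad\frac{\lambda}{|1+\lambda G|}\lessapprox\min\{\lambda,\omega^2\}.$$

*Proof.* Put $u=1-\zeta$ and $u'=1-\alpha\zeta$. Since $\operatorname{Re}(\tau_j+u)\ge\tau_j/2$, we have $|\tau_j+u|\asymp\tau_j+|u|$. This gives the first two bounds. Since $\operatorname{Re}u'\ge h\mu/2$ and $|u-u'|\le2h\mu$, we have $|u|\lesssim|u'|\lesssim\omega$. This gives the third.

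Each $a_j\tau_j$ lies in $[1/(2k),1/k]$, and each term of $\Phi$ has positive real part. Using one term with $\tau_j\asymp\omega$ for the first inequality,
$$\operatorname{Re}\Phi\gtrsim1/(k\omega),\qquad|\Phi|\lesssim\ell/(k\omega).$$
Hence $|\arg\Phi|\le\pi/2-c_2/\ell$ for an absolute $c_2>0$.

The fourth bound is clear if $|G|\le1/2$. Otherwise $|u'|^2\lesssim\omega|u'|\lesssim h\ell/k=c_1/\ell^2$, so $|\arg\zeta|\le c_2/(2\ell)$ when $c_1$ is small. As $|\arg u'|<\pi/2$, we get $|\arg G|\le\pi-c_2/(2\ell)$, and the fourth bound follows.

For the fifth, note that $|G|\gtrsim h/(k\omega^2)$ if $|\zeta|\ge1/2$, and that $\omega\ge1/2$ otherwise. ∎

**The closed loop.** The point $z_t=x_t+\Omega^\top q_t$ obeys $z_{t+1}=\alpha z_t-hg_t$ exactly, even with rounding. Since $\nabla f(x)=He-\mu x^*$, the error $\bar e_t=z_t-x^*$ obeys
$$\bar e_{t+1}=\alpha\bar e_t-h(He_t+\xi_t).$$

Run the loop for $T$ steps, and continue it afterwards without noise or rounding. Identify each sequence with its generating function in $\zeta$. Then $q=(1-\Phi)\Omega z+\delta$, where the accumulated rounding error satisfies $\|\delta_t\|\le2T^2\varepsilon$ for $t<T$. Only times $t<T$ matter, so we define the continuation by $\delta_t=0$ for $t\ge T$. With $\Xi=I-\Omega^\top\Omega$,
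$$\bar e=-\frac{x^*}{1-\alpha\zeta}-\Psi(He+\xi),\qquad e=-(G+\Gamma\Xi)(He+\xi)+o, \tag{3}$$
where
$$o=-\big(\Phi+(1-\Phi)\Xi\big)\frac{x^*}{1-\alpha\zeta}-\frac{1-\Phi}{1-\zeta}\,\Omega^\top\Omega x^*-\Omega^\top\delta.$$

Put $R=(I+GH)^{-1}$ and $X=o-\Gamma\Xi(He+\xi)$. Then (3) gives
$$e=R(X-G\xi),\qquad He+\xi=HRX+R\xi,\qquad X=o-\Gamma\Xi HRX-\Gamma\Xi R\xi. \tag{4}$$

**The sketch does not destabilize the loop.** Let $M=\min(H,\omega^2)$, defined spectrally. By Lemma 6, $HR=M^{1/2}DM^{1/2}$ with $\|D\|\lessapprox1$.

Apply (F1) and Markov's inequality at $O(\ell)$ dyadic values of $\omega$. By monotonicity of $M$ in $\omega$, with probability $0.99$ we have, throughout the disc,
$$\|M^{1/2}\Xi M^{1/2}\|\lessapprox\omega\sqrt{d/n}+d/n.$$
Therefore
$$|\Gamma|\,\|M^{1/2}\Xi M^{1/2}\|\,\|D\|\lessapprox k\sqrt{d/n}+k^2d/n,$$
and the left side is at most $1/2$ when $C_0$ is large. The last equation in (4) now yields
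$$\|M^{1/2}X\|\le2\|H^{1/2}o\|+2|\Gamma|\,\|H^{1/2}\Xi R\xi\|. \tag{5}$$

In particular, $o=\xi=0$ forces $X=e=0$. The transfer matrices of (3) thus have no pole in $|\zeta|\le r$. Lemma 6 and (4) also give
$$\|H^{1/2}e\|\lessapprox\|M^{1/2}X\|+|G|^{1/2}\|\xi\|,\qquad\|He+\xi\|\lessapprox\omega\|M^{1/2}X\|+\|\xi\|. \tag{6}$$

**Noise gains.** Let $\mathcal T_1,\mathcal T_2,\mathcal T_3$ be the transfer matrices from $\xi$ to $H^{1/2}e$, $He+\xi$ and $\bar e$. For any fixed vector $u$, we have $\mathbb E\|H^{1/2}\Xi u\|^2\le2d\|u\|^2/n$.

By (5) and (6), on the preceding event, the quantities $\|\mathcal T_i\Sigma^{1/2}\|_F^2$ are bounded by random variables whose means are respectively
$$\lessapprox|G|+\omega^{-2},\qquad\lessapprox1,\qquad\lessapprox|\Psi|^2.$$
The averages of these three functions over $|\zeta|=r$ are $\lessapprox k$, $1$ and $k\kappa$.

By Markov's inequality, outside a set of sketches of total probability $1/30$, the circle averages of $\|\mathcal T_i\Sigma^{1/2}\|_F^2$ obey the same three bounds. We may also require $\|\Omega H^{1/2}\|,\|\Omega x^*\|,\|\Omega\Sigma^{1/2}\|_F\lessapprox1$ there. Fix such an $\Omega$.

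**Conclusion.** Set $W=\sum_{t<T}r^{2t}$ and $\mathcal V=\sum_{t<T}r^{2t}\,\mathbb E v(x_t)$, which is finite.

By Lemma 6 and the choice of $\varepsilon$, $\sum_tr^{2t}\|H^{1/2}o_t\|^2\le\kappa^{O(1)}$ on every path. By (5), (6) and Parseval's identity, the responses to $o$ obey a bound of the same form. These exponents do not depend on $C_0$.

The $\xi_t$ are martingale differences satisfying (1), so Parseval's identity also bounds the responses to $\xi$. For an absolute $C_1$,
$$\mathcal V\le\frac{\mu W}B+\ell^{C_1}\Big(\frac kB+\rho\Big)\mathcal V+\kappa^{C_1},\qquad\sum_{t<T}r^{2t}\,\mathbb E\|\bar e_t\|^2\le\ell^{C_1}k\kappa\,\mathcal V+\kappa^{C_1}.$$
For large $C_0$ the first inequality gives $\mathcal V\le2\mu W/B+2\kappa^{C_1}$. Since $W\ge\kappa^{C_0/2}$,
$$\mathbb E\|\bar e_{t^*}\|^2\le2\ell^{C_1}k/B+\kappa^{C_1+2-C_0/2}\le1/480.$$
So the output $z_{t^*}$ misses the target with probability at most $1/30$.

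Finally, the same bounds give $\mathbb E\|\Omega g_t\|^2\le\kappa^{O(1)}$. Except with probability $1/30$, all registers therefore stay in a ball of radius $\kappa^{O(1)}$, and we abort if they leave it. That ball contains $\kappa^{O(n)}$ grid points. The $O(\ell)$ registers thus take $O(n\ell^2)\le S$ bits. ∎

### A.2 Proof of Theorem 2

Take $\beta=2-2\eta$ and $P=2\beta$. Constants in this subsection may depend on $\beta$. Let $\langle t\rangle$ be the largest power of two dividing $t$, so that $h_t\asymp\langle t\rangle^\beta$. For $0\le s<t\le k$ put
$$p_{s,t}(\lambda)=\prod_{s<i<t}(1-h_i\lambda).$$

**Lemma 7 (Partial products).** For small $c_0$, $k\ge2$ and $\lambda\in[0,2]$,
$$|p_{s,t}(\lambda)|\lesssim\Big(1+\lambda\max_{s<i<t}h_i\Big)e^{-c(t-s)\lambda^{1/\beta}},\qquad|p_{0,k}(\lambda)|\le1-c\min\{1,k^\beta\lambda\}.$$

*Proof.* Assume $\lambda>0$. Put $y=(c_0\lambda)^{1/\beta}\le y_0:=(2c_0)^{1/\beta}$ and $\varphi(w)=\log|1-w^{-\beta}|$. Then
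$$\int_0^\infty\varphi<\int_0^\infty\log|1-w^{-2}|\,dw=0.$$
Choose $y_0\le1/2$ small enough that $\int_0^{1/y_0}\varphi<0$.

Choose an integer $a\ge0$ with $y'=2^ay\in(y_0/2,y_0]$. If $2^a\nmid i$, then $u_i\ge2^{-a}\ge y$, and the $i$th factor lies in $[0,1]$. If $i=2^ai'$, the logarithm of its modulus is $\varphi(u_{i'}/y')$. The indices $i'$ form an interval of some length $n\ge(t-s)(\lambda/2)^{1/\beta}-2$.

Truncate $\varphi$ to $[-M,M]$. For all large $M$, the truncated function of $u\in[0,1]$ has variation at most $4M$ and integral at most $-c_3<0$, with $c_3$ independent of $M$ and $y'$. The interval splits into $O(\log(n+2))$ aligned dyadic blocks. A block of length $2^j$ puts exactly one point $u_{i'}$ in each dyadic cell of width $2^{-j}$. The truncated sum is therefore at most $-c_3n+O(M\log(n+2))$.

It remains to bound the excess of $\varphi$ over $M$. The $(j+1)$th smallest point is at least $j/(2n)$. So all points except the smallest contribute at most
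$$\sum_{j\ge1}\beta\log_+\!\big(2ne^{-M/\beta}/j\big)\le2\beta ne^{-M/\beta},$$
which is at most $c_3n/2$ for large $M$. The smallest point contributes at most $\log(1+\lambda\max h_i)$. This proves the first bound.

For the second, put $Y=ky$, so that $p_{0,k}=\prod_{0<i<k}(1-(Y/i)^\beta)$. If $Y\le1$, then $0\le p_{0,k}\le1-Y^\beta$. If $Y>1$, use $|1-w^\beta|\le|1-w^2|$, which holds with an extra factor $\beta/2$ when $w\ge1$. Euler's sine product gives
$$|p_{0,k}|\le(\beta/2)^{Y/2}\,\frac{|\sin\pi Y|}{\pi Y}\,e^{4Y^2/k}.$$
Since $Y/k\le y_0$, this is at most $1/\pi$ for small $y_0$. ∎

Noise from one step raises the noise at later steps. The following weights sum all such chains.

**Lemma 8 (Chain weights).** For some $\vartheta\asymp1/\log k$ with $\vartheta\le1$, the numbers
$$m_s=1+\vartheta\sum_{s<t<k}(t-s)^{-P}\langle t\rangle^Pm_t\qquad(0\le s<k)$$
satisfy $m_0\le2$. In particular $\sum_{0<t<k}\langle t\rangle^Pm_t\le k^P/\vartheta$.

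*Proof.* Summing over all chains $0=t_0<t_1<\dots<t_{n+1}=k$, define
$$Z_k(\vartheta)=k^P\sum\vartheta^{n+1}\prod_{i=1}^n\langle t_i\rangle^P\prod_{i=0}^n(t_{i+1}-t_i)^{-P}.$$
Then $\vartheta m_0\le Z_k(\vartheta)$. Choose $C_P\ge1$ with $\sum_{0<i<j}i^{-P}(j-i)^{-P}\le C_Pj^{-P}$ for all $j$.

Sum first over the odd points lying between consecutive even points. This multiplies the weight of each remaining gap by at most $(1-C_P\vartheta)^{-1}$. Halving the even points then gives
$$Z_k(\vartheta)\le Z_{k/2}(\vartheta'),\qquad1/\vartheta'=1/\vartheta-C_P.$$
Since $Z_1(\vartheta)=\vartheta$, the choice $\vartheta=1/(2C_P\log_2k)$ gives $Z_k(\vartheta)\le2\vartheta$. ∎

**Within a cycle.** Suppose $B$ exceeds a large constant, and take $k\in(\sqrt B/2,\sqrt B]$. Then $h_t\mu\le1$, so (2) is a valid optimizer.

Put $H'=H+\mu I$. Condition on the error $e$ at the start of a cycle, and let $D=e^\top\min(I,k^\beta H')e$. The error before step $t$ is
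$$e_t=p_{0,t}(H')e-\sum_{0<s<t}h_sp_{s,t}(H')\xi_s.$$
Let $y_t=\mathbb E\,e_t^\top(k^{-\beta}H'+H'^2)e_t$ and $V_t=\mathbb E\|\xi_t\|^2$. By (1),
$$V_t\le\mu/B+\rho'y_t,\qquad\rho'=\max\{k^\beta/B,\rho\}.$$
As $B$ grows, $\rho'/\vartheta^2$ tends to zero.

Lemma 7 and orthogonality of the noise give
$$y_t\lesssim t^{-P}D+\sum_{0<s<t}\Big[(t-s)^{-P}+\sum_{s<i<t}(i-s)^{-P}\langle i\rangle^P(t-i)^{-P}\Big]\langle s\rangle^PV_s.$$
Multiply by $\langle t\rangle^Pm_t$ and sum over $t$. By the definition of $m$, used twice, the bracket sums to at most $2m_s/\vartheta^2$. Writing $\mathcal V=\sum_s\langle s\rangle^Pm_sV_s$, we obtain
$$\mathcal V\lesssim\frac{k^P\mu}{\vartheta B}+\frac{\rho'}{\vartheta^2}(D+\mathcal V).$$
For large $B$, the last $\mathcal V$ can be absorbed, and the coefficient of $D$ is as small as we wish.

**Across cycles.** Since $\langle i\rangle\le k-i$, Lemma 7 gives $|p_{s,k}|\lesSince $\langle i\rangle\le k-i$, Lemma 7 gives $|p_{s,k}|\lesssim1$. Also $D\ge k^\beta\mu\|e\|^2$. Therefore
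$$\mathbb E\|e_k\|^2\le\|e\|^2-cD+C\mathcal V\le(1-c'k^\beta\mu)\|e\|^2+C'k^\beta\mu\cdot\frac{k^\beta}{\vartheta B}.$$
After $O(\kappa/k^\beta)$ cycles the mean squared error is below $1/160$, which suffices by Markov's inequality. This takes $O(\kappa/B^{1/2-\eta})$ steps.

For bounded $B$, use the constant step $h=1/400$. For every $B\ge1$ it satisfies
$$\mathbb E\|e^+\|^2\le\|e\|^2-(2h-5h^2)\,e^\top H'e+h^2\mu\le(1-h\mu)\|e\|^2+h^2\mu,$$
so $O(\kappa)$ steps suffice. ∎

### A.3 Proof of Theorem 3

A gradient can influence the final weights through the state or by being written into the weights. The first route carries few bits. The second disturbs the stiff directions, and this keeps the noise high until they have relaxed. The stiff weights can be read back through later gradients, so we count them as additional state.

Put
$$\gamma=\min\{B+S/d,\ B^2\},\qquad\bar S=\gamma d\le N,\qquad J=\kappa^3.$$
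Suppose $T$ is at most the bound in the theorem. In particular $T\le\kappa$.

**The instance.** For each power of two $j\in[2,4\kappa]$ and each $1\le i\le j$, let
$$\lambda_{j,i}=\sin^2\frac{(2i-1)\pi}{4j},\qquad K_j=\frac{d\min\{j^2,\gamma\}}{\ell^2},\qquad n_{j,i}=\Big\lceil\frac{K_j}{(j^2\lambda_{j,i})^2}\Big\rceil.$$
Let $A$ be diagonal, with a block of $n_{j,i}$ entries equal to $\lambda_{j,i}$ for each pair $(j,i)$, and zeros elsewhere.

Every $n_{j,i}$ is at least $\kappa^4$, and $j^2\lambda_{j,i}\ge(i-\frac12)^2$. Hence
$$K:=\operatorname{rank}A\lesssim\bar S/\ell,\qquad\operatorname{Tr}A\lesssim d/\ell.$$
For large $\kappa$, this gives $K\le\bar S/4\le N/4$ and $\operatorname{Tr}A\le d$.

Let $P_0$ and $P_1$ project onto the kernel and range of $A$. Write $u^0=P_0u$ and $u^1=P_1u$. Draw $\bar\theta\sim\mathcal N(0,P_0)$, and set
$$\theta=\frac{\bar\theta}{\sqrt{2N}},\qquad f(x)=\tfrac12x^\top Ax-\mu\langle\theta,x\rangle,\qquad\Sigma=\frac{P_0}{2N}+\frac{P_1}{2K}.$$
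Then $x^*=\theta$. In this subsection $\xi_t$ denotes a standard Gaussian vector, and the oracle returns
$$g_t=Ax_t-\mu\theta+\sigma_t\Sigma^{1/2}\xi_t.$$
Here $\sigma_t=2^i\sqrt{\mu/B}$, where the *level* $i\in\{0,\dots,\lceil\log_2\kappa\rceil\}$ is the largest one with $\sigma_t^2\le v(x_t)$. This satisfies (1).

The instance is presented to the optimizer after an independent Haar rotation $O$. We write all vectors in unrotated coordinates.

Except with probability $e^{-\Omega(N)}$, we have $\|\theta\|\in[1/2,1]$. The instance is then admissible, and success implies
$$\|x_T\|\le2,\qquad\langle\theta,x_T\rangle\ge1/8. \tag{7}$$

**Fixing the side information.** Fix the seed. There are $e^{O(\kappa^2)}$ possible sequences of hints and levels. Fix one, and run the process with that sequence imposed deterministically. This process agrees with the real one whenever the real one produces that sequence. In that case,
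$$v(x_t)\le4\sigma_t^2\quad\text{for every $t<T$ below the top level.} \tag{8}$$

We show that (7) and (8) hold together in the imposed process with probability at most $2e^{-J}$. A union bound and averaging over the seed and instance then prove the theorem.

**Lemma 9 (Span form).** Using auxiliary independent randomness, one can define i.i.d. standard Gaussian vectors $z_0,\dots,z_{T-1}$, independent of $(\theta,\xi)$, such that for each $\tau<T$,
$$x_\tau=a\theta+\sum_{s\le\tau}p_s(A)z_s+\sum_{s<\tau}r_s(A)\Sigma^{1/2}\xi_s,\qquad\deg p_s\le\tau-s,\quad\deg r_s<\tau-s.$$
The coefficients are random and depend on $\tau$. Each $z_t$ is measurable with respect to $\mathcal F_t$, the σ-field generated by $O$, $\theta$, the auxiliary randomness and $(\xi_s)_{s<t}$.

*Proof.* Condition on $(\theta,\xi)$, and let $\mathcal K_t=\operatorname{span}\{z_s,g_s:s<t\}$. We maintain the following by induction: given these vectors and their images under $O$, the matrix $O$ is uniform among orthogonal maps with those images.

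The optimizer's point $Ox_t$ is determined by the images. As a function of them, choose a unit vector $w\perp O\mathcal K_t$ with $Ox_t\in O\mathcal K_t+\mathbb Rw$. Then $O^\top w$ is uniform on the unit sphere of $\mathcal K_t^\perp$. With a fresh standard Gaussian $z'$, set
$$z_t=\|P_{\mathcal K_t^\perp}z'\|\,O^\top w+P_{\mathcal K_t}z'.$$
This vector is conditionally standard Gaussian, and $x_t\in\mathcal K_t+\mathbb Rz_t$.

Revealing $z_t$ reveals only $O^\top w$ about $O$, and it determines $Oz_t$, $x_t$ and $g_t$. Revealing $Og_t$ then restores the inductive hypothesis. The degree bounds follow by induction from the formula for $g_t$ and from $A\theta=0$. ∎

**A typical event.** Put $c_t=\mu/\sigma_t$, which equals $2^{-i}\sqrt{\mu B}$ at level $i$. The vector $g_t^0$ is a fixed multiple of $\xi_t^0-c_t\bar\theta$. The Gaussian vector
$$\varsigma=\bar\theta+\sum_tc_t\xi_t^0$$
is uncorrelated with all of these, so it is independent of $x_T$. Its covariance is $(1+\sum_tc_t^2)P_0\preceq2\sqrt\kappa\,I$.

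By (F2) and Gaussian tail bounds, the following hold except with probability $e^{-J}$.

- **(G1)** Restrict the $2T$ vectors $z_s,\xi_s$ to any one block of $A$, or to its kernel, of dimension $n$. The resulting matrix has singular values in $[\sqrt n/2,\,2\sqrt n]$.
- **(G2)** For each $t$, the projection of $\xi_t^0$ onto the span of $\theta$, all the $z_s^0$, and $(\xi_s^0)_{s<t}$ has squared norm at most $10J$.
- **(G3)** $|\langle\varsigma,x_T\rangle|\le\kappa^2\|x_T\|$.

Let $\mathcal O_t$ be the span of $\theta$, $(z_s^0)_{s\le t}$ and $(\xi_s^0)_{s<t}$. It is $\mathcal F_t$-measurable.

**Lemma 10 (Recent writes are small).** Assume (G1) and (G2), and let $t<\tau<T$. Put $D=(\tau-t)\,\ell\sqrt{\gamma\,v(x_\tau)/\rho}$. Then $x_\tau^0\in V+\mathcal O_t$ for a vector $V\in\ker A$ with
$$\|V\|\lesssim D\sqrt{N/\bar S},\qquad|\langle\xi_t^0,V\rangle|\lesssim D\sqrt N.$$

*Proof.* With the polynomials of Lemma 9, take
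$$V=\sum_{t<s\le\tau}p_s(0)z_s^0+\frac1{\sqrt{2N}}\sum_{t\le s<\tau}r_s(0)\xi_s^0.$$
Let $\mathbf p^2$ and $\mathbf r^2$ be the sums of the $p_s(0)^2$ and of the $r_s(0)^2$ appearing here. Let $j$ be the power of two in $[2(\tau-t),4(\tau-t))$. All these polynomials have degree less than $j/2$.

For a polynomial $q$ of degree less than $j$, write $q(\sin^2(\phi/2))=\sum_{a<j}b_a\cos a\phi$. Discrete cosine orthogonality gives
$$\sum_iq(\lambda_{j,i})^2\ge\frac j2\sum_ab_a^2\ge\frac12q(0)^2.$$
Apply this to $q=pF$, where
$$F(\sin^2\phi)=\frac{\sin((j+1)\phi)}{(j+1)\sin\phi}.$$
The polynomial $F$ has degree $j/2$, with $F(0)=1$ and $F(\lambda)^2\le1/(j^2\lambda)$. So whenever $\deg p<j/2$,
$$p(0)^2\le2\sum_i\frac{p(\lambda_{j,i})^2}{j^2\lambda_{j,i}}.$$

By (G1), the component of $x_\tau$ in block $(j,i)$ has squared norm at least
$$\frac{n_{j,i}}4\sum_s\Big(p_s(\lambda_{j,i})^2+\frac{r_s(\lambda_{j,i})^2}{2K}\Big).$$
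Since $\lambda_{j,i}\ge1/(4j^2)$, summing over $i$ yields
$$v(x_\tau)\gtrsim\Big(\frac1B+\frac\rho{j^2}\Big)\frac{K_j}{j^2}\Big(\mathbf p^2+\frac{\mathbf r^2}K\Big)\ge\frac{\rho d}{\ell^2j^2}\Big(\mathbf p^2+\frac{\mathbf r^2}K\Big).$$
The last step uses the term $\rho/j^2$ when $j^2\le\gamma$. Otherwise it uses the term $1/B$ and $\gamma\ge B$.

Hence $\bar S\mathbf p^2+\mathbf r^2\lesssim D^2$. Finally, (G1) and (G2) give
$$\|V\|\lesssim\sqrt N\,\mathbf p+\mathbf r,\qquad|\langle\xi_t^0,V\rangle|\lesssim\sqrt{JN}\,\mathbf p+\sqrt N\,\mathbf r,$$
and $J\le\bar S\le N$. ∎

**Lemma 11 (A stable conditional mean).** Let $\xi$ be a random vector and $X$ a random element with
$$I_0=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi\mid X)\,\|\,\mathcal N(0,I)\big)<\infty.$$
There is a variable $U$, generated from $(X,\xi)$ and fresh randomness, such that $m=\mathbb E[\xi\mid X,U]$ satisfies $\mathbb E\|m\|^2\le4I_0+1$. Moreover, for every $Y$ conditionally independent of $U$ given $(X,\xi)$,
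$$\mathbb E\big\|\mathbb E[\xi\mid X,U,Y]-m\big\|^2\le4I(\xi;Y\mid X)+1.$$

*Proof.* For each way of generating $U$, let
$$\mathcal L(U)=\mathbb E\|\mathbb E[\xi\mid X,U]\|^2-4\big(I_0+I(\xi;U\mid X)\big).$$
By (F3), $\mathcal L(U)\le-\mathbb E\|\mathbb E[\xi\mid X,U]\|^2\le0$. Choose $U$ within $1$ of the supremum.

Comparison with constant $U$ gives the first claim. Comparison with $(U,Y)$ gives the second, by Pythagoras' identity and $I(\xi;Y\mid X,U)\le I(\xi;Y\mid X)$. ∎

**Conditioning on success.** Suppose that (7), (8) and (G1)–(G3) hold together with probability at least $e^{-J}$. Condition on this event. All expectations and information quantities below refer to the conditioned law.

That law has relative entropy at most $J$ with respect to the original one. By the chain rule,
$$\sum_t\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\xi_t\mid\mathcal F_t)\,\|\,\mathcal N(0,I)\big)\le J. \tag{9}$$
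By (7), (G3) and $N\ge\kappa^9$,
$$\Big|\sum_tc_t\,\mathbb E\langle\xi_t^0,x_T\rangle\Big|\ge\sqrt N/8. \tag{10}$$

By (G1), any set $\mathcal I$ of times contributes at most $4\big(N\sum_{t\in\mathcal I}c_t^2\big)^{1/2}$ to (10). Taking all times gives a contradiction if $T\le c\kappa/B$. We may therefore assume that the minimum in the theorem is its second term. Then
$$\gamma=B+S/d,\qquad S\le\bar S,\qquad\mu T\ell^2\sqrt{\gamma/\rho}\le c. \tag{11}$$

Call $t$ *exceptional* if it has the top level or is the last time at its level. These times satisfy $\sum c_t^2\lesssim\mu B$, so they contribute $O(\sqrt{N\mu B})$. For any other $t$, let $\tau(t)$ be the next time at the same level.

**What survives until $\tau=\tau(t)$.** By (8), $x_\tau^\top Ax_\tau\le4\kappa$, so $\|x_\tau^1\|\le16\kappa^{3/2}$. Let $\hat x$ be a nearest point to $x_\tau^1$ in a fixed $\kappa^{-3}$-net of this ball.

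The variable $Z_t=(\mathsf s_\tau,\hat x)$ has entropy $O(S+K\ell)=O(\bar S)$. Put $Y_t=(g_\tau,\dots,g_{T-1})$. We claim that
$$I(\xi_t^0;Y_t\mid\mathcal F_t,Z_t)\lesssim\bar S/\kappa^3. \tag{12}$$

For $s\ge\tau$, write $x_s=\bar\alpha_sx_\tau+w_s$. Here $\bar\alpha_s\in[0,1]$ and $w_s$ are functions of $O$, $\mathsf s_\tau$ and $g_\tau,\dots,g_{s-1}$. Define a reference law for $Y_t$ by running the Gaussian oracle with $Ax_\tau$ replaced by $A\hat x$. This law depends only on $(\mathcal F_t,Z_t)$.

At each step, the replacement shifts the standardized mean by a vector $u$ with $\|u\|^2\le2K\kappa^{-6}B/\mu$. By (F3),
$$\mathrm{KL}(\nu\,\|\,\mathcal N(u,I))\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))+\|u\|^2.$$
By the chain rule and (9), the expected divergence of $\mathrm{Law}(Y_t\mid\mathcal F_\tau)$ from the reference law is at most
$$2J+2TK\kappa^{-6}B/\mu\lesssim\bar S/\kappa^3.$$
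This divergence bounds the information in (12), which proves the claim.

**The contribution of one gradient.** Apply Lemma 11 to $\xi_t^0$ in $\ker A$, with $X=(\mathcal F_t,Z_t)$. Use independent fresh randomness for different $t$. By (9) and the entropy of $Z_t$, we obtain $m_t$ with $\mathbb E\|m_t\|^2\lesssim\bar S$.

Let $V$ be the vector of Lemma 10. By (8), we may take its parameter to be the deterministic number
$$D_t=2(\tau(t)-t)\,\ell\,\sigma_t\sqrt{\gamma/\rho}.$$
Decompose
$$x_T^0=\bar\alpha_TV+u'+u'',\qquad u'\in\mathcal O_t,\quad u''\perp\mathcal O_t.$$
Both $u'$ and $u''$ have norm at most $2+\|V\|$. We bound the expected inner product of $\xi_t^0-m_t$ with each piece in absolute value.

- For $\bar\alpha_TV$, Lemma 10 and $\mathbb E\|m_t\|^2\lesssim\bar S$ give $O(D_t\sqrt N)$.
- For $u'$, (G2) shows that the projection of $\xi_t^0-m_t$ onto $\mathcal O_t$ has mean squared norm at most $10J\lesssim\bar S/\kappa^3$.
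- The vector $u''$ is the component of $w_T^0$ orthogonal to $\mathcal O_t$. It is thus determined by $(\mathcal F_t,Z_t,Y_t)$, so Lemma 11 and (12) apply.

By Cauchy–Schwarz, the last two pieces contribute $O\big(\sqrt{\bar S/\kappa^3}\,(1+D_t\sqrt{N/\bar S})\big)$. Altogether,
$$|\mathbb E\langle\xi_t^0-m_t,x_T\rangle|\lesssim D_t\sqrt N+\sqrt{N/\kappa^3}. \tag{13}$$

**Summing over time.** Let $\bar m_t=\mathbb E[\xi_t^0\mid\mathcal F_t]$. By (9) and (F3), $\sum_t\mathbb E\|\bar m_t\|^2\le2J$.

If $s<t$ have the same level, then $\tau(s)\le t$. So $m_s$ depends only on $\mathcal F_t$ and its own fresh randomness. The vectors $m_t-\bar m_t$ within one level are therefore orthogonal in $L^2$. Summing the geometric series over levels gives
$$\Big\|\sum_tc_tm_t\Big\|_{L^2}\lesssim\sqrt{\mu BT\bar S}.$$

Within each of the $O(\ell)$ levels, the gaps $\tau(t)-t$ sum to at most $T$. Hence $\sum_tc_tD_t\lesssim\mu T\ell^2\sqrt{\gamma/\rho}$. Also $\sum_tc_t\le\kappa$. With (13), the left side of (10) is at most a constant times
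$$\sqrt N\Big(\sqrt{\mu B}+\sqrt{\mu BT\bar S/N}+\mu T\ell^2\sqrt{\gamma/\rho}+\kappa^{-1/2}\Big).$$

By (11), $\mu BT\bar S\le cB\sqrt\gamma\,d\le cN$. The bracket is thus $O(\kappa^{-1/4}+\sqrt c)$, which contradicts (10) for small $c$ and large $\kappa_0$. Adding the failure probability of (G1)–(G3), the events (7) and (8) hold together with probability at most $2e^{-J}$. ∎

### A.4 Proof of Proposition 5

Use the instance of A.3 with $A=0$, $\Sigma=I/(2N)$ and no rotation. Then $c_t=\sqrt{\mu B}$ at all times. Let $x'$ be the projection of the output onto the unit ball.

The norm $\|\theta\|$ concentrates at $1/\sqrt2$. So for large $N$, success with probability $0.9$ on every instance implies $\mathbb E\langle\theta,x'\rangle\ge1/10$. Since $\varsigma$ is centered and independent of $x'$,
$$\sqrt{2N}/10\le\sqrt{\mu B}\,\Big|\sum_t\mathbb E\langle\xi_t,x'\rangle\Big|.$$

Let $m_t$ be the mean of $\xi_t$ given $\theta$, the seed and $\mathsf s_0,\dots,\mathsf s_{t+1}$. Later states carry no further information about $\xi_t$, and $x'$ is a function of the seed and the states. We may therefore replace $\xi_t$ by $m_t$.

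The $m_t$ are martingale differences, and (F3) gives $\mathbb E\|m_t\|^2\le2S$. Hence $\sqrt{2N}/10\le\sqrt{2\mu BTS}$, as claimed. ∎

## Appendix B: Limitations

**The problem class.** The results are worst-case statements about quadratics and about distance to the minimizer. They include no experiments and make no claim about neural networks. The hard instance has a linear term in the kernel of its Hessian and uses decoupled weight decay. The conditions $d\ge\kappa^9$ and $N\ge B^2d$ make Theorem 3 an asymptotic result. We do not determine the frontier for smaller $d$ or $N$.

**The noise.** Theorem 3 weakens as the relative error $\rho$ tends to zero. Theorem 1 uses the fixed matrix $\Sigma$, so it does not cover noise whose direction adapts to the sketch. Theorem 2 needs only the trace of (1).

**The cost model.** Only persistent state is charged. Counterweight reads a dense Gaussian sketch from its seed, and its intermediate weights can be large in flat directions. We have not analyzed fast pseudorandom sketches or finite-precision weights.
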